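\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{prob}{Problem}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}_\epsilon}
\newcommand{\E}{\mathcal{E}}

\title{A Short Proof of Almost Global Stability for Penalty-Based Obstacle Avoidance in Two and Three Dimensions, and a Counterexample in Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Smaili and Berkane on their safe penalty-based feedback asserts that, under a curvature condition, all undesired equilibria are unstable and the goal is almost globally asymptotically stable (AGAS). We give an elementary proof based on one explicit quadratic form in the difference of two trajectories. It uses no invariant manifold theorem. As in the original argument, the closed loop is $\mathcal C^1$ and the goal is the only critical point of the potential. In dimensions two and three we obtain the whole theorem, including degenerate and non-isolated equilibria. In every dimension we prove that the undesired equilibria are unstable and that the union of their basins has measure zero. In dimensions four and higher the AGAS assertion is false as stated, as we show with a smooth example having one convex obstacle. There our proof gives AGAS under an additional index condition, which isolated equilibria always satisfy.
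\end{abstract}

\section{Introduction}

\subsection{Motivation}
The Safe Penalty-based Feedback (SPF) of Smaili and Berkane \cite{SB} follows the negative gradient of a potential and gradually removes the component that points into a nearby obstacle. The robot can therefore stall at certain boundary points. Their main result \cite[Theorem~3]{SB} assumes that at each such point the obstacle is more curved than the level set of the potential in some tangent direction. It concludes that these points are unstable and that the goal is AGAS. Since only one direction is constrained, the undesired equilibria may be degenerate and may form continua, a case expressly allowed in \cite{SB}. We look for a short argument that works in this generality.

\subsection{Related Work}
The proof in \cite{SB} has two parts. Instability is argued from a Taylor expansion of the derivative of the squared distance to an equilibrium. The basin of that equilibrium is then handled with the stable manifold theorem. For non-hyperbolic or uncountably many equilibria, the standard way to complete this step is the \emph{center-stable manifold theorem} together with a countable covering, as in the literature on saddle avoidance \cite{PP,Lee}. The work then lies in constructing an invariant graph by a contraction in a function space; see \cite{MB} for a recent account.

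That route controls only trajectories which converge to a single point. Freeman \cite{Freeman} showed that the distinction matters: a set of exponentially unstable equilibria can be a global attractor. Pointwise convergence is therefore established separately in works such as \cite{MTG}. It can fail for smooth gradient flows \cite{PdM}.

Our tool is the classical \emph{cone argument}, a two-trajectory form of the Lyapunov--Chetaev instability method. Indefinite quadratic forms in the difference of two solutions appear in Smith \cite{Smith}, state-dependent forms in Lewowicz \cite{Lew}, and related matrix inequalities in dominance theory \cite{FS}. We claim no novelty for that technique. Our counterexample adapts the phenomena of \cite{Freeman,PdM} to SPF. It uses coefficients that are negative on average along an oscillation, although one of them is positive at every instant. The same device appears, for a different dynamics, in \cite{APPS}.

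\subsection{Contributions and Organization of the Paper}
First, we write down a quadratic form directly from the two curvatures. It shows that two nearby initial states which differ along an unstable direction cannot both remain close to the equilibria. Taking one state to be an equilibrium gives instability, and Fubini's theorem gives measure zero. A single inequality thus replaces both parts of the original proof, and no manifold is constructed.

Second, the same inequality covers trajectories that drift along a continuum of equilibria, provided the number of unstable directions is constant there. This is automatic when $n\le3$.

Third, we show that for $n\ge4$ the AGAS assertion of \cite{SB} is false without an additional hypothesis. This is why our theorem carries one in those dimensions.

Sections~\ref{sec:notation} and~\ref{sec:problem} fix the setting. Section~\ref{sec:main} contains the complete proof, which uses no result of \cite{SB}. Section~\ref{sec:counter} gives the counterexample and is not needed for the proof. Section~\ref{sec:conclusion} concludes.

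\section{Notation}\label{sec:notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $d_K(x)$ for the distance from $x$ to a set $K$, and $\mathbf H_f$ for the Hessian of $f$. A function on a closed set is $\mathcal C^1$ if it has a $\mathcal C^1$ extension to a neighborhood. A set is \emph{null} if it has Lebesgue measure zero. The closed-loop flow is $\Phi_t$, and $\omega(x)$ is the set of limit points of $\Phi_t(x)$ as $t\to\infty$. An equilibrium is \emph{AGAS} if it is asymptotically stable and attracts all initial states outside a null set.

\section{Problem formulation}\label{sec:problem}
A ball-shaped robot of radius $R$ moves in a free space $\mathcal X\subset\R^n$ with safety margin $\epsilon>0$. Put
\[
d(x):=d_{\R^n\setminus\mathcal X}(x)-(R+\epsilon),\qquad \X:=\{x:d(x)\ge0\}.
\]
The goal $x_d$ is an interior point of $\X$. Given a potential $V$, let $\eta:=\nabla d$ and $s:=-\eta^\top\nabla V$. The SPF closed loop is
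\begin{equation}\label{eq:loop}
\dot x=\kappa(x):=-\bigl(\mathbf I_n-\alpha(x)\eta(x)\eta(x)^\top\bigr)\nabla V(x),
\end{equation}
where $\alpha=\psi/(1+\psi)$ for a penalty $\psi(d,s)\in[0,\infty]$. The penalty is active only for $d<\mu$, where $\mu>0$ is a design parameter. Elsewhere $\kappa=-\nabla V$.

\begin{assumption}[Distance]\label{as:d}
For some $\mu'>\mu$, the function $d$ is $\mathcal C^2$ on $\{-\epsilon<d<\mu'\}$. In particular, $\|\eta\|=1$ and $\eta^\top\mathbf H_d=0$ there.
\end{assumption}

\begin{assumption}[Penalty]\label{as:alpha}
The function $\alpha:\X\to[0,1]$ is $\mathcal C^1$, vanishes where $d\ge\mu$, and equals $1$ exactly where $d=0$ and $s\le0$.
\end{assumption}

\begin{assumption}[Potential]\label{as:V}
The function $V$ is $\mathcal C^2$, radially unbounded, and positive definite with respect to $x_d$. It has no critical point in $\X\setminus\{x_d\}$.
\end{assumption}

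\begin{rem}
This is the setting of \cite{SB} at the lowest regularity for which that paper asserts well-posedness, namely $\kappa\in\mathcal C^1$. Assumption~\ref{as:alpha} expresses the blow-up of $\psi$ in the form used in the proofs there. The absence of other critical points is not listed in \cite[Assumption~3]{SB}, but it is used in the sentence following that assumption and in the proof of \cite[Theorem~2]{SB}. It cannot be omitted, since a second nondegenerate local minimum of $V$ in $\{d>\mu\}$ would attract an open set.
\end{rem}

The set of undesired equilibria is
\[
\E:=\{p\in\partial\X:\nabla V(p)=\lambda\eta(p)\text{ for some }\lambda>0\}.
\]
At $p\in\E$ we have $\lambda=\|\nabla V(p)\|$, and we call $v$ \emph{tangent} if $\eta(p)^\top v=0$. In a unit tangent direction $v$, the dilated obstacle has normal curvature $v^\top\mathbf H_dv$, and the level set of $V$ has normal curvature $v^\top\mathbf H_Vv/\lambda$. The curvature condition of \cite{SB} is:
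\begin{equation}\label{eq:curv}
\text{each $p\in\E$ has a unit tangent $v$ with}\quad
v^\top\mathbf H_d(p)v>\frac{v^\top\mathbf H_V(p)v}{\|\nabla V(p)\|}.
\end{equation}
Define the symmetric matrices
\[
\Pi:=\mathbf I_n-\eta\eta^\top,\qquad B:=\Pi(\lambda\mathbf H_d-\mathbf H_V)\Pi,
\]
which depend continuously on $p\in\E$. The \emph{index} of $p$ is the number of positive eigenvalues of $B(p)$, counted with multiplicity. Condition \eqref{eq:curv} says that every index is at least one.

\begin{prob}
Under Assumptions~\ref{as:d}--\ref{as:V} and condition \eqref{eq:curv}, decide whether the points of $\E$ are unstable and whether $x_d$ is AGAS in $\X$.
\end{prob}

\section{Main Results}\label{sec:main}
Assumptions~\ref{as:d}--\ref{as:V} are in force throughout this section. We begin with the routine Lyapunov step, which follows the argument of \cite[Theorems~1--2]{SB}.

\begin{proposition}\label{prop:lasalle}
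Solutions starting in $\X$ remain in $\X$ and are bounded, $x_d$ is asymptotically stable, and $\E$ is closed. For each $x\in\X$, either $\Phi_t(x)\to x_d$ or $\omega(x)$ is a compact connected subset of $\E$.
\end{proposition}

\begin{proof}
On $\partial\X$ we have $\dot d=\eta^\top\kappa=(1-\alpha)s\ge0$. This is Nagumo's condition for forward invariance under the locally Lipschitz field $\kappa$. Since $|s|\le\|\nabla V\|$,
\[
\dot V=-\|\nabla V\|^2+\alpha s^2\le0.
\]
Equality holds exactly when $\nabla V=0$, or when $\alpha=1$ and $\nabla V$ is parallel to $\eta$. These are the points of $\{x_d\}\cup\E$. Hence solutions are bounded, $V$ is a strict Lyapunov function near $x_d$, and $\E=\partial\X\cap\{\dot V=0\}$ is closed. The limit set of a bounded solution is nonempty, compact and connected, and by LaSalle's principle it lies in $\{\dot V=0\}$.
\end{proof}

Next comes the quadratic form. Let $J$ denote the Jacobian of $\kappa$.

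\begin{proposition}\label{prop:form}
Let $p\in\E$, let $L>\|J(p)\|$, and let $c>0$ not be an eigenvalue of $B(p)$. Then, at $p$, the matrix
\[
S:=B-c\,\Pi-\frac{L^2}{c}\,\eta\eta^\top
\]
satisfies
\begin{equation}\label{eq:lmi}
w^\top S(J-c\mathbf I_n)w>0\qquad\text{for all }w\ne0.
\end{equation}
\end{proposition}

\begin{proof}
Near $p$ we have $s<0$, so $\kappa=-\nabla V+(\eta^\top\nabla V)\eta$ on the boundary near $p$. Differentiating along the boundary and using $\eta^\top\mathbf H_d=0$ gives
\begin{equation}\label{eq:JB}
Jv=-\mathbf H_Vv+\lambda\mathbf H_dv+\eta\eta^\top\mathbf H_Vv=Bv\qquad\text{for tangent }v.
\end{equation}
Also $\eta^\top\kappa=(1-\alpha)s\le0$ in $\X$ near $p$, and $\kappa(p)=0$. Differentiating in the inward direction $\eta$ gives $\eta^\top J\eta\le0$.

Put $b:=\eta^\top w$ and $u:=(B-c\Pi)w$, so that $u$ is tangent. Then $Sw=u-(L^2/c)b\eta$, and $(J-c\mathbf I_n)w=u+b(J\eta-c\eta)$ by \eqref{eq:JB}. The inner product of these two vectors is
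\[
\|u\|^2+b\,u^\top J\eta+\frac{L^2}{c}(c-\eta^\top J\eta)b^2\ \ge\ \|u\|^2-L|b|\,\|u\|+L^2b^2.
\]
This is positive unless $u=0$ and $b=0$. In that case $Bw=cw$, so $w=0$.
\end{proof}

We now evaluate this form on the difference of two solutions.

\begin{proposition}\label{prop:sep}
Let $K\subset\E$ be compact and $c>0$. Suppose that, for each $p\in K$, the matrix $B(p)$ has an eigenvalue greater than $c$ and none equal to $c$. Then every point of $K$ is unstable, and $\{x\in\X:\omega(x)\subset K\}$ is null.
\end{proposition}

\begin{proof}
Take $S(p)$ from Proposition~\ref{prop:form}, with one $L$ for all $p\in K$. It satisfies \eqref{eq:lmi}, and $v^\top S(p)v>0$ for some tangent $v$, namely a top eigenvector of $B(p)$. By compactness, both properties survive a small uniform perturbation of $S$ on $K$. By Weierstrass approximation we may therefore take $S$ to be a symmetric polynomial matrix on $\R^n$. Set
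\[
W(x,y):=w^\top S(x)w,\qquad w:=y-x.
\]
Along a pair of solutions,
\[
\dot W=2w^\top S(x)\bigl(\kappa(y)-\kappa(x)\bigr)+w^\top\bigl(DS(x)[\kappa(x)]\bigr)w.
\]
Since $\kappa$ is $\mathcal C^1$ and vanishes on $K$, this equals $2w^\top S(p)J(p)w+o(\|w\|^2)$ as $x,y\to p$, uniformly in $p\in K$. By \eqref{eq:lmi} there are $r,\gamma>0$ such that
\begin{equation}\label{eq:growth}
\dot W\ge2cW+\gamma\|w\|^2\qquad\text{if }d_K(x)\le r\text{ and }\|w\|\le r.
\end{equation}
Moreover, $\dot W$ is continuous and vanishes on $K\times K$. Choose $\delta\in(0,r]$ so that, whenever $d_K(x),d_K(y)\le\delta$, we have $\dot W<\gamma r^2$ and $S(x)$ has a positive eigenvalue. Consider the compact set of trapped states
\[
T:=\{x\in\X:d_K(\Phi_t(x))\le\delta\text{ for all }t\ge0\}.
\]
We claim that
\begin{equation}\label{eq:key}
x,y\in T\ \text{ and }\ \|y-x\|<r\quad\Longrightarrow\quad W(x,y)\le0.
\end{equation}
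Otherwise, by \eqref{eq:growth}, $W$ stays positive and grows exponentially as long as $\|w\|\le r$. As $W$ is bounded in that region, $\|w\|$ must reach $r$. At that moment \eqref{eq:growth} gives $\dot W\ge\gamma r^2$, contrary to the choice of $\delta$.

\emph{Instability.} Let $p\in K$, so that $p\in T$, and take a tangent $v$ with $v^\top S(p)v>0$. Boundary points $y=p+\sigma v+o(\sigma)$ have $W(p,y)>0$ for small $\sigma>0$. By \eqref{eq:key} they are not in $T$, so their solutions move farther than $\delta$ from $p$.

\emph{Measure zero.} Each point of $T$ lies in an open ball $U$ of diameter less than $r$ on which $v^\top S(x)v>0$ for a fixed vector $v$. By \eqref{eq:key}, every line parallel to $v$ meets $T\cap U$ at most once. Thus $T\cap U$ is null by Fubini's theorem, and $T$ is null by compactness. If $\omega(x)\subset K$, then $\Phi_j(x)\in T$ for some $j\in\mathbb N$. Each $\Phi_j^{-1}(T)$ is null, because $\Phi_j$ is the restriction of a $\mathcal C^1$ diffeomorphism between open sets.
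\end{proof}

\begin{theorem}\label{thm:main}
Consider the system \eqref{eq:loop} under Assumptions~\ref{as:d}--\ref{as:V} and the curvature condition \eqref{eq:curv}. Then:
\begin{enumerate}
\item Every point of $\E$ is unstable.
\item The goal $x_d$ is asymptotically stable, and the initial states whose solutions converge to a point of $\E$ form a null set.
\item If $n\le3$, then $x_d$ is AGAS. If $n\ge4$, then $x_d$ is AGAS provided the index is constant on each connected component of $\E$, and in particular if the points of $\E$ are isolated.
\end{enumerate}
\end{theorem}

\begin{proof}
For integers $m\ge1$, the sets
\[
K_m:=\{p\in\E:\|p\|\le m\text{ and $B(p)$ has no eigenvalue in }(0,2/m)\}
\]
are compact and cover $\E$. By \eqref{eq:curv}, Proposition~\ref{prop:sep} applies to $K_m$ with $c=1/m$. Together with Proposition~\ref{prop:lasalle}, this proves Items~1 and~2.

Suppose that the index is constant on each component of $\E$, and that $\Phi_t(x)\not\to x_d$. By Proposition~\ref{prop:lasalle}, the index has a constant value $i\ge1$ on the compact set $\omega(x)\subset\E$. The smallest positive eigenvalue of $B$ there is its $i$-th largest eigenvalue, which is continuous and hence bounded away from zero. So $\omega(x)\subset K_m$ for some $m$, and such $x$ form a null set.

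For $n\le3$ the index hypothesis always holds. Indeed, let $p$ lie in a component with more than one point. Then $p$ is a limit of points $p_j\in\E\setminus\{p\}$, and we may assume that $(p_j-p)/\|p_j-p\|\to v$. Since $d$ and $\kappa$ vanish on $\E$, the unit vector $v$ is tangent and $Jv=0$. Hence $Bv=0$ by \eqref{eq:JB}. Also $B\eta=0$, so the index of $p$ is at most $n-2\le1$. By \eqref{eq:curv} it equals $1$.
\end{proof}

\begin{rem}
By Item~2 and Proposition~\ref{prop:lasalle}, under the hypotheses of the theorem and in any dimension, $x_d$ is AGAS if and only if almost every solution has a limit.
\end{rem}

\section{A counterexample in higher dimensions}\label{sec:counter}
We now show that the proviso in Item~3 cannot simply be deleted.

\begin{theorem}\label{thm:counter}
For every $n\ge4$ there are a compact convex obstacle, a potential $V$ and a weight $\alpha$, all of class $\mathcal C^\infty$, such that Assumptions~\ref{as:d}--\ref{as:V} and \eqref{eq:curv} hold, yet a nonempty open set of initial states is not attracted to $x_d$. The goal is the only critical point of $V$ in $\R^n$, and $\alpha$ has the product form of \cite[Remark~1]{SB}.
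\end{theorem}

In the example, the robot sweeps back and forth above a segment of equilibria. At every point of the segment one of two transverse directions is expanding, but both contract on average.

\begin{proof}
Write $x=(y,z)\in\R^{n-1}\times\R$ and set
\[
a(\theta):=1-4\theta^2+4\theta^3,\qquad F(y):=-\tfrac12a(y_1)y_2^2-\tfrac12a(-y_1)y_3^2.
\]
Then $a(\theta)\ge a(2/3)=11/27$ for $\theta\ge0$, while
\begin{equation}\label{eq:avg}
a(\pm\sin\beta)=-1+2\cos2\beta\pm(3\sin\beta-\sin3\beta).
\end{equation}

\emph{Obstacle and penalty.} In the workspace $\R^n$, take a compact convex obstacle with $\mathcal C^\infty$ boundary that lies in $\{z\le-R-\epsilon\}$ and contains the disc $\{\|y\|\le3,\ z=-R-\epsilon\}$. Outside the obstacle, nearest points are unique, $d$ is smooth, and $\mathbf H_d\succeq0$. Moreover $\partial\X\subset\{z\le0\}$, and $d=z$ when $\|y\|<3$ and $z\ge0$. Fix $\ell>3$ with
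\[
\{d\le0\}\subset Q:=\{\|y\|<\ell,\ z>-\ell\}.
\]
Let $\alpha=\phi_\mu(d)\phi_\nu(s)$ with $\mu,\nu>0$. Here $\phi_\mu$ and $\phi_\nu$ are smooth and nonincreasing, equal $1$ exactly on $(-\infty,0]$, and vanish on $[\mu,\infty)$ and $[\nu,\infty)$, respectively. We choose $\phi_\mu(z)=1-z^2e^{-1/z}$ for small $z>0$.

\emph{Potential.} Let $\chi(y)$ be smooth, compactly supported, and equal to $1$ for $\|y\|\le\ell$. Put $G:=\chi\cdot(F-\|y\|^2)$. Choose smooth functions $\xi,g,\zeta$ of $z$ as follows.
\begin{itemize}
\item $\xi=1$ for $z\ge-\ell$ and $\xi=0$ for $z\le-\ell'$, where $\ell'>\ell$ is large enough to allow $|\xi'(z)G(y)|\le1/3$ everywhere.
\item $g$ has compact support, vanishes for $z\le0$, equals $20e^{-1/z}\cos(20/z)$ for small $z>0$, and satisfies $|\chi(y)y_1g'(z)|\le1/3$ everywhere. Since the formula is flat at $0$, cutting it off close enough to $0$ achieves this bound.
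\item $\zeta'=1$ for $z\ge-\ell'$, $\zeta\to\infty$ as $z\to-\infty$, and the only critical point of $\zeta$ is a point $z_d<-\ell'$ with $\zeta(z_d)=0$.
\end{itemize}
Define
\[
V(y,z):=\zeta(z)+\|y\|^2+\xi(z)G(y)-\chi(y)y_1g(z).
\]
The last two terms are bounded, so $V$ is radially unbounded. For $z\ge-\ell'$ we have $\partial_zV\ge1/3$, and for $z\le-\ell'$ we have $V=\zeta(z)+\|y\|^2$. Hence $x_d:=(0,z_d)$ is the only critical point. It is therefore the unique global minimizer, and $V(x_d)=0$. On $Q$,
\begin{equation}\label{eq:local}
V=\text{const}+z+F(y)-y_1g(z).
\end{equation}

\emph{Curvature condition.} At $p\in\E$ we have $z\le0$, so $g$ and its derivatives vanish and $\nabla V=(\nabla F,1)$. In terms of the standard basis, the vectors $v_i:=\mathbf e_i-(\partial_iF)\mathbf e_n$, $i=2,3$, are orthogonal to $\nabla V$ and hence tangent. They satisfy $v_2^\top\mathbf H_Vv_2=-a(y_1)$ and $v_3^\top\mathbf H_Vv_3=-a(-y_1)$. One of these numbers is negative and $\mathbf H_d\succeq0$, so \eqref{eq:curv} holds.

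\emph{Trapped solutions.} For $\|y\|<3$ and small $z>0$ we have $s<0$, so \eqref{eq:loop} reads $\dot y=-\nabla_yV$ and $\dot z=-z^2e^{-1/z}\partial_zV$. Introduce
\[
\tau:=e^{1/z},\qquad q:=y_1-\sin(20\log\tau),\qquad \hat y:=(y_2,\dots,y_{n-1}).
\]
Then $g(z)=\frac{d}{d\tau}\sin(20\log\tau)=O(\tau^{-1})$ and $g'(z)=O(\tau^{-1}\log^2\tau)$. From \eqref{eq:local},
\[
\dot\tau=1-y_1g'(z),\qquad \dot y_2=a(y_1)y_2,\qquad \dot y_3=a(-y_1)y_3,\qquad \dot q=y_1g(z)g'(z)+O(y_2^2+y_3^2),
\]
and any remaining coordinates of $y$ are constant. Take $\delta\in(0,1)$ small and then $\tau_0$ large. On the region
\[
\Omega:=\{z>0,\ \tau>\tau_0,\ |q|<\delta,\ \|\hat y\|<1\}
\]
these equations are valid, $\frac12\le\dot\tau\le2$, and
\[
a(\pm y_1)/\dot\tau\le a\bigl(\pm\sin(20\log\tau)\bigr)+\tfrac14.
\]

Consider the nonempty open set of initial states with $\tau=\tau_1>\tau_0$, $|q|<\delta/2$ and $\|\hat y\|<\frac12e^{-\tau_1}$. While such a solution stays in $\Omega$, use $\tau$ as time. For $k\ge1$, the function $\tau^{20k\mathrm i}$ has the primitive $\tau^{1+20k\mathrm i}/(1+20k\mathrm i)$, of modulus at most $\tau/(20k)$. So, with $\beta=20\log\tau$, the oscillating part of \eqref{eq:avg} has a primitive of modulus at most $(\frac2{40}+\frac3{20}+\frac1{60})\tau<\tau/4$. Consequently, for $j=2,3$,
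\[
|y_j(\tau)|\le|y_j(\tau_1)|\exp\Bigl(-\tfrac34(\tau-\tau_1)+\tfrac14(\tau+\tau_1)\Bigr)=|y_j(\tau_1)|\,e^{\tau_1-\tau/2}.
\]
Thus $\|\hat y\|\le\frac12$ and $y_2^2+y_3^2\le e^{-\tau}$. With a constant $C$ independent of $\tau_0$ and of the solution, we obtain
\[
|q(\tau)|\le\frac\delta2+C\int_{\tau_0}^\infty\bigl(u^{-2}\log^2u+e^{-u}\bigr)\,du\le\frac{3\delta}4
\]
once $\tau_0$ is large enough. Since $\tau$ increases and stays finite in finite time, the solution never leaves $\Omega$. It has $z>0$ for all time, and so does not converge to $x_d$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Under Assumptions~\ref{as:d}--\ref{as:V} and the curvature condition, the implication \eqref{eq:key} shows both that the undesired equilibria of SPF are unstable and that the union of their basins is null. In the plane and in space it yields the full theorem of Smaili and Berkane. For $n\ge4$ it yields AGAS when the index is constant on each component of $\E$, while the curvature condition alone does not suffice. The counterexample uses non-analytic data, and we have not decided whether a similar failure is possible for a quadratic potential and analytic obstacles.

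\begin{thebibliography}{99}
\bibitem{SB} L.~Smaili and S.~Berkane. A smooth penalty-based feedback law for reactive obstacle avoidance with convergence guarantees. arXiv:2511.09799, 2025.
\bibitem{PP} I.~Panageas and G.~Piliouras. Gradient descent only converges to minimizers: non-isolated critical points and invariant regions. arXiv:1605.00405, 2016.
\bibitem{Lee} J.~D. Lee, I.~Panageas, G.~Piliouras, M.~Simchowitz, M.~I. Jordan, and B.~Recht. First-order methods almost always avoid saddle points. arXiv:1710.07406, 2017.
\bibitem{MB} A.-A. Mu\c{s}at and N.~Boumal. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782, 2026.
\bibitem{Freeman} R.~A. Freeman. A global attractor consisting of exponentially unstable equilibria. In \emph{Proc. American Control Conference}, 2013.
\bibitem{MTG} J.~Markdahl, J.~Thunberg, and J.~Gon\c{c}alves. Almost global consensus on the $n$-sphere. arXiv:1609.04885, 2016.
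\bibitem{PdM} J.~Palis and W.~de~Melo. \emph{Geometric Theory of Dynamical Systems}. Springer, 1982.
\bibitem{Smith} R.~A. Smith. Existence of periodic orbits of autonomous ordinary differential equations. \emph{Proc. Roy. Soc. Edinburgh Sect. A}, 85, 1980.
\bibitem{Lew} J.~Lewowicz. Lyapunov functions and topological stability. \emph{J. Differential Equations}, 38, 1980.
\bibitem{FS} F.~Forni and R.~Sepulchre. Differential dissipativity theory for dominance analysis. \emph{IEEE Trans. Automatic Control}, 64, 2019. arXiv:1710.01721.
\bibitem{APPS} I.~Anagnostides, I.~Panageas, N.~Patris, and T.~Sandholm. Follow the regularized leader does not converge in constrained optimization. arXiv:2610.35004, 2026.
\end{thebibliography}

\end{document}
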